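# Nonparametric volatility estimation on the real line from the signs of low frequency increments

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* diffusion process, low-frequency observation, up-down sequence, Volterra operator, minimax risk.

**Abstract**

A stationary diffusion on the real line is sampled at a fixed time distance, and only the direction of each move, up or down, is recorded. For a positive $C^2$ volatility and a $C^1$ drift we prove that the law of this binary sequence determines the diffusion up to an increasing transformation of the state space. If the invariant law is known, both coefficients are therefore identified. For a standard normal invariant law and volatilities in a $C^s$-ball, $s\ge2$, bounded away from zero, we show that the minimax $L^2$-risk based on $N$ signs lies between two negative powers of $\log N$.

## 1 Introduction

A standard model for a fluctuating price, interest rate or physical signal is the stationary solution of

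$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\quad t\ge0, \tag{1.1}$$

where $W$ is a Brownian motion. The drift $b$ and the volatility $\sigma$ can be recovered from samples $(X_{n\Delta})_{0\le n\le N}$ even when $\Delta>0$ stays fixed. Identification through the spectrum of the transition operator is due to (Hansen, Scheinkman, and Touzi 1998). For reflected diffusions the minimax rate for a volatility of regularity $s$ is $N^{-s/(2s+3)}$ (Gobet, Hoffmann, and Reiß 2004). In (Reiß 2004) this rate is obtained on compact sets for diffusions on the real line with known invariant law. The procedure proposed there estimates the transition operator from the ranks of the sample alone.

Ranks compare every observation with every other one. We ask what remains if each observation is compared only with its predecessor, so that the data are

$$\varepsilon_n:=\operatorname{sgn}(X_{n\Delta}-X_{(n-1)\Delta}),\quad n=1,\dots,N.$$

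Of the rank permutation only the descent set is kept. The volatility is a function of the state, and no state is ever observed.

Theorem 2.2 shows that nothing is lost for identification. For every positive recurrent diffusion with $b\in C^1$ and $0<\sigma\in C^2$, the law of the signs determines the process up to an increasing transformation. No tail condition, spectral gap or nontrivial eigenfunction is required. The loss is in the rate. For a known standard normal invariant law and a uniformly elliptic $C^s$-class, $s\geq2$, Theorem 3.2 places the minimax risk between $(\log N)^{-s}$ and $(\log N)^{-\gamma}$ for some $\gamma>0$. The loss function covers the whole real line. We do not determine the exact exponent.

The closest identification results known to us use much richer data. The frequencies of all ordinal patterns of all lengths, together with the marginal law, determine a stationary ergodic process (Bandt and Shiha 2007). Diffusions with the same copulas differ by a monotone transformation (Bibbona, Sacerdote, and Torre 2016). Parametric diffusions observed through an unknown monotone function are identified and estimated in (Bu, Hadri, and Kristensen 2021). Signs of increments have been used to estimate correlations of Gaussian processes (Sinn and Keller 2011), and their law for independent data is studied by iterated integration in (Luck 2014).

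Our proofs rest on three observations.

(a) By reversibility, the law of the signs encodes the triangular part $U$ of the transition operator as an abstract Hilbert space operator. The commutator of $U$ with the generator is a multiplication operator, and this restores the state space.

(b) On a suitable scale, $-U^{-1}$ generates a transport at unit speed. This allows us to approximate indicators of half-lines by polynomials in $U$ and $U^*$ with controlled coefficients.

(c) Signs do not change under translations. For a periodic volatility their law is therefore both periodic and analytic in the phase, and hence nearly constant.

The commutator in (a) is of the type familiar from the Korteweg–de Vries hierarchy (Lax 1968). Step (b) is inspired by the classical theorems on Volterra operators with totally ordered invariant subspaces (Kalisch 1957; Brodskii 1971). We need a quantitative form for kernels that are singular at the boundary, and prove it directly.

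Section 2 describes the model and states the identification theorem. Section 3 contains the estimator and the risk bounds, and Section 4 the proofs. We write $A\lesssim B$ if $A\le CB$ with a constant depending only on $\Delta$ and the parameters of the class under consideration. The constants $c,C>0$ are of the same kind and may change from line to line.

## 2 The diffusion model

Let $b\in C^1(\mathbb R)$ and $0<\sigma\in C^2(\mathbb R)$. Put $S(x)=C_0\exp(\int_0^x2b/\sigma^2)$ and $\mu=2S/\sigma^2$. We assume positive recurrence, that is, for a suitable $C_0>0$,

$$\int_{\mathbb R}\mu=1,\qquad\int_{-\infty}^0S^{-1}=\int_0^\infty S^{-1}=\infty. \tag{2.1}$$

We take $X$ stationary, with marginal density $\mu$ and distribution function $M$. The process is reversible. Its generator $Lf=\mu^{-1}(Sf')'$ is selfadjoint in $L^2(\mu)$, with the boundary conditions $Sf'\to0$ at $\pm\infty$, see (Hansen, Scheinkman, and Touzi 1998). Let $p_t(x,y)$ be the transition density with respect to $\mu(y)\,dy$. It is positive, continuous and symmetric.

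The transition operator $P=e^{\Delta L}$ splits as $P=U+U^*$, where

$$Uf(x):=\int_x^\infty p_\Delta(x,y)f(y)\mu(y)\,dy.$$

Set $U_+=U$, $U_-=U^*$, and $U_w=U_{w_1}\cdots U_{w_n}$ for a word $w\in\{+,-\}^n$ of length $|w|=n$. The Markov property gives

$$Q(w):=\mathbb P\big((\varepsilon_1,\dots,\varepsilon_n)=w\big)=\langle U_w1,1\rangle_\mu. \tag{2.2}$$

We call $Q$ the *sign law* of $X$.

**2.1 Example.** For $dX_t=-\alpha X_t\,dt+\sigma\,dW_t$, consecutive increments are Gaussian with correlation $(e^{-\alpha\Delta}-1)/2$. Thus
$$Q(++)=\tfrac14-\tfrac1{2\pi}\arcsin\big((1-e^{-\alpha\Delta})/2\big)$$
determines $\alpha$. The constant $\sigma$ only rescales $X$ and does not affect $Q$.

Increasing transformations never affect $Q$. They are the only ambiguity.

**2.2 Theorem.** *Let $X^{(1)},X^{(2)}$ be stationary diffusions with $b_i\in C^1(\mathbb R)$ and $0<\sigma_i\in C^2(\mathbb R)$ satisfying (2.1), and fix $\Delta>0$. Their sign laws coincide if and only if $X^{(2)}$ has the law of $g(X^{(1)})$ for an increasing diffeomorphism $g$ of $\mathbb R$. In particular, the sign law and the invariant law together determine $b$ and $\sigma$.*

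Equivalently, $Q$ determines the law of the uniformized diffusion $Y=M(X)$ on which the method of (Reiß 2004) is built.

By reversibility, the signs of $X$ read backwards have the sign law of $-X$. The theorem therefore also shows that the sign sequence is itself reversible exactly when $Y$ and $1-Y$ have the same law.

## 3 Construction of the estimator

To estimate $\sigma$ we have to fix the scale of the state space. We do so by prescribing the standard normal invariant law, which every diffusion of Section 2 has after an increasing transformation.

**3.1 Definition.** *Fix an integer $s\ge2$ and constants $0<\underline\sigma<\overline\sigma$ and $R>0$. Let*
$$\Theta:=\{\sigma\in C^s(\mathbb R)\mid\underline\sigma\le\sigma\le\overline\sigma,\ \|\sigma^{(j)}\|_\infty\le R\text{ for }1\le j\le s\}.$$
*With $\sigma\in\Theta$ we associate the drift $b(x)=\sigma\sigma'(x)-x\sigma^2(x)/2$, so that $\mu$ is the standard normal density. The corresponding sign law is denoted by $Q_\sigma$.*

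We compare sign laws in the distance
$$D(Q,Q'):=\sum_{|w|\ge1}4^{-|w|}\,|Q(w)-Q'(w)|.$$
The estimator is obtained in two steps.

1. For $|w|\le N/2$, let $\hat Q(w)$ be the relative frequency of $w$ among the $N-|w|+1$ windows of length $|w|$ in $(\varepsilon_1,\dots,\varepsilon_N)$. For longer words put $\hat Q(w)=0$.
2. Choose $\hat\sigma\in\Theta$ minimizing $D(\hat Q,Q_\sigma)$ up to an error $1/N$.

**3.2 Theorem.** *There is an exponent $\gamma>0$, depending only on $\Delta$ and $\underline\sigma$, such that for all large $N$*
$$\sup_{\sigma\in\Theta}\mathbb E_\sigma\|\hat\sigma-\sigma\|_{L^2(\mu)}\lesssim(\log N)^{-\gamma}.$$
*Conversely, every estimator $\tilde\sigma$ based on $\varepsilon_1,\dots,\varepsilon_N$ satisfies*
$$\sup_{\sigma\in\Theta}\mathbb E_\sigma\|\tilde\sigma-\sigma\|_{L^2(\mu)}\gtrsim(\log N)^{-s}.$$

**3.3 Remark.** The exponent $\gamma$ given by the proof is small and does not grow with $s$. We make no claim about the numerical feasibility of step 2. The stability estimate behind the upper bound, Proposition 4.6, does not use the diffusion structure. It shows that signs identify every reversible Markov chain within the class of positive semidefinite transition densities of Definition 4.4.

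## 4 Mathematical results

We begin with identification. Replacing $X$ by $\int_0^X\sqrt2/\sigma$ preserves the signs. The new process lives on an open interval $E$ and has generator $f''+2(\psi'/\psi)f'$, where $\psi^2$ is its invariant density. Here $0<\psi\in C^2(E)$, and by (2.1) the integral $\int\psi^{-2}$ diverges at both ends of $E$.

Multiplication by $\psi$ is a unitary map onto $L^2(E)$. It turns $1$ into $\psi$ and $-L$ into
$$H=-\partial^2+V,\qquad V=\psi''/\psi\in C(E).$$
The boundary conditions are separated. Thus a function in $W^{2,2}_{\rm loc}(E)$ belongs to $\mathcal D(H)$ if near each end it agrees with some element of $\mathcal D(H)$. We keep the letters $P$ and $U$ for the transformed operators, write $k(x,y)$ for the kernel of $P=e^{-\Delta H}$, and allow complex-valued functions.

**4.1 Lemma.** *The kernel $k$ is of class $C^2$. The $C^1$-function $q(x):=2\frac{d}{dx}k(x,x)$ is not constant. For $f\in C_c^\infty(E)$ we have $Uf,U^*f\in\mathcal D(H)$ and*
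$$HUf-UHf=qf=U^*Hf-HU^*f. \tag{4.1}$$

*Proof.* Write $k(x,y)=\langle k_x,k_y\rangle$, where $\langle g,k_x\rangle=(e^{-\Delta H/2}g)(x)$. For $\|g\|\le1$ and $h=e^{-\Delta H/2}g$, the functions $h$, $Hh$ and $H^2h$ are bounded in $L^2$. Hence $h$ and $Hh$ are locally bounded in $C^1$, and $h''=Vh-Hh$ is locally equicontinuous. So $x\mapsto k_x$ is $C^2$ in norm and $k\in C^2$. Moreover
$$\partial_1^2k-\partial_2^2k=(V(x)-V(y))k,$$
because applying $H$ in either variable gives the kernel of $HP$.

Put $d(x)=k(x,x)$. Differentiation and partial integration, respectively, yield
$$(Uf)''=-(df)'-\partial_1k(x,x)f+\int_{y>x}\partial_1^2k\,f\,dy,$$
$$U(f'')=-df'+\partial_2k(x,x)f+\int_{y>x}\partial_2^2k\,f\,dy.$$
Subtracting gives the first identity in (4.1). The function $Uf$ equals $Pf$ near the left end and vanishes near the right end, so it lies in $\mathcal D(H)$. The statements about $U^*=P-U$ follow.

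Suppose that $q$ equals a constant $q_0$. We have $U^*\psi=\psi\pi$ with $\pi(x)=\mathbb P(X_\Delta<x\mid X_0=x)$. Pairing (4.1) with $\psi$ and using $H\psi=0$ gives $(\psi^2\pi')'=q_0\psi^2$. Thus $\psi^2\pi'$ is monotone, with finite limits at both ends. Both limits vanish, since $\pi$ is bounded and $\int\psi^{-2}$ diverges. So $\pi$ is constant, and equal to $\frac12$ by reversibility. But for $a\in E$ reversibility also gives
$$\int_{x<a}\pi\psi^2=\mathbb P(X_\Delta<X_0<a)=\tfrac12\mathbb P(X_0<a,X_\Delta<a)<\tfrac12\mathbb P(X_0<a),$$
a contradiction. □

In the next two lemmas the indices $1,2$ refer to two diffusions with the same sign law.

**4.2 Lemma.** *There is a contraction $\Gamma:L^2(E_1)\to L^2(E_2)$ with $\Gamma\psi_1=\psi_2$, $\Gamma^*\psi_2=\psi_1$ and*
$$\Gamma U_1=U_2\Gamma,\quad\Gamma U_1^*=U_2^*\Gamma,\quad\Gamma H_1\subset H_2\Gamma,\quad\Gamma h(q_1)=h(q_2)\Gamma \tag{4.2}$$
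*for all bounded Borel functions $h$. The same relations hold for $\Gamma^*$ with the indices exchanged.*

*Proof.* By (2.2), the families $(U_{1,w}\psi_1)_w$ and $(U_{2,w}\psi_2)_w$, including the empty word, have the same Gram matrix. So $U_{1,w}\psi_1\mapsto U_{2,w}\psi_2$ extends to a unitary map between their closed spans. Extend it by zero on the orthogonal complement. The spans reduce $U_1$ and $U_2$, which gives the first two relations. Then $\Gamma P_1=P_2\Gamma$, and the third relation follows by spectral calculus.

For test functions $f,g$, Lemma 4.1 gives
$$\langle\Gamma q_1f,g\rangle=\langle\Gamma(H_1U_1-U_1H_1)f,g\rangle=\langle\Gamma f,(U_2^*H_2-H_2U_2^*)g\rangle=\langle\Gamma f,q_2g\rangle.$$
Test functions form a core for multiplication by $q_1$. Hence $\Gamma$ intertwines the resolvents of $q_1$ and $q_2$, and so all their bounded Borel functions. Exchanging the two diffusions in the construction produces $\Gamma^*$. □

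**4.3 Lemma.** *Let $I\Subset E_1$ and $J\Subset E_2$ be open intervals on which $q_1'$ and $q_2'$, respectively, do not vanish. Suppose $q_1(I)=q_2(J)$, and put $\phi=(q_1|_I)^{-1}\circ q_2:J\to I$. There is a constant $\kappa$ such that*
$$\Gamma f=\kappa\,f\circ\phi\quad\text{on }J,\qquad f\in L^2(I).$$
*If $\kappa\ne0$, then $\phi$ is a translation.*

*Proof.* By the last relation in (4.2), the formula holds with the function $\kappa=(\Gamma\mathbf 1_I)|_J$. For $f\in C_c^\infty(I)$ we therefore have $\kappa f\circ\phi\in W^{2,2}_{\rm loc}(J)$ and
$$H_2(\kappa f\circ\phi)=\kappa\,(H_1f)\circ\phi.$$
Taking $f$ locally affine shows that $\kappa$ and $\kappa\phi$ belong to $W^{2,2}_{\rm loc}(J)$. On the open set $\{\kappa\ne0\}$ we may compare the coefficients of $f''$ and $f'$. This gives $(\phi')^2=1$ and $\kappa'=0$. By continuity, $\kappa$ is constant on $J$.

It remains to exclude the case $\kappa\ne0$, $\phi'=-1$. Take a real $0\neq f\in C_c^\infty(I)$, and put $f_\omega(y)=e^{i\omega y}f(y)$ and $g_\omega=f_\omega\circ\phi$. Two partial integrations give $\|P_1f_\omega\|+\|P_2g_\omega\|=O(\omega^{-2})$ as $\omega\to\infty$. Outside $I$, the function $U_1f_\omega$ equals $P_1f_\omega$ or $0$. The same holds for $U_2^*g_\omega$ and $P_2g_\omega$ outside $J$. Thus $\langle\Gamma U_1f_\omega,g_\omega\rangle=\langle\Gamma f_\omega,U_2^*g_\omega\rangle$ implies
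$$\langle U_1f_\omega,f_\omega\rangle=\langle U_2g_\omega,g_\omega\rangle+O(\omega^{-2}).$$
By partial integration, the two scalar products equal, up to $O(\omega^{-2})$,
$$\frac i\omega\int k_1(y,y)f^2(y)\,dy\quad\text{and}\quad-\frac i\omega\int k_2(x,x)f^2(\phi(x))\,dx.$$
This contradicts the positivity of the kernels. □

We shall use the Borg–Marchenko theorem in the following form (Bennewitz 2001). Consider $-u''+V_iu=zu$ on $[0,l_i)$, $l_i\le\infty$, with $V_i$ real and locally integrable, and with a selfadjoint boundary condition at $l_i$ if one is needed. Let $u_i$ be the Weyl solution, that is, the square integrable solution satisfying this condition. If the Weyl functions $m_i(z)=u_i'(0)/u_i(0)$ agree for all nonreal $z$, then $V_1=V_2$ almost everywhere on $[0,l_1\wedge l_2)$.

In that case also $l_1=l_2$. Indeed, with $u_i(0)=1$ the two solutions agree on the shorter interval, and $\operatorname{Im}m_i=\operatorname{Im}z\int_0^{l_i}|u_i|^2$.

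*Proof of Theorem 2.2.* Suppose that the sign laws agree.

*Step 1: a nonzero block.* By Lemma 4.1 there is an open interval $I_0\Subset E_1$ on which $q_1'\ne0$. Since $\langle\Gamma\mathbf 1_{I_0},\psi_2\rangle=\int_{I_0}\psi_1>0$, we have $\Gamma\mathbf 1_{I_0}\ne0$. The critical values of $q_2$ form a null set by Sard's lemma, so by (4.2) the function $\Gamma\mathbf 1_{I_0}$ vanishes almost everywhere on $\{q_2'=0\}$. Hence it is nonzero in $L^2(J_0)$ for some open interval $J_0\Subset E_2$ on which $q_2'\ne0$. Restrict both intervals to the preimages of $q_1(I_0)\cap q_2(J_0)$. By (4.2), this gives a pair as in Lemma 4.3 with $\kappa\ne0$.

In their common range choose a value $a$ that is regular for both $q_1$ and $q_2$, and differs from the upper and lower limits of $q_i$ at the ends of $E_i$. The level sets $\{q_i=a\}$ are closed and discrete in $E_i$. Call $x\in\{q_2=a\}$ and $y\in\{q_1=a\}$ *linked* if Lemma 4.3, applied to small neighbourhoods, gives $\kappa\ne0$. We have just found a linked pair.

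*Step 2: passing to the next pair.* Let $x,y$ be linked. Let $I=(y,y^+)$ and $J=(x,x^+)$ be the adjacent components of $\{q_1\ne a\}$ and $\{q_2\ne a\}$. By Lemma 4.3, $q_1-a$ on $I$ and $q_2-a$ on $J$ have the same sign, say positive.

By the choice of $a$, for small $\eta$ the set $I\cap\{q_1<a+\eta\}$ consists of a short interval $I_-$ at $y$ and, if $y^+\in E_1$, a short interval $I_+$ at $y^+$. We have $q_1'>0$ on $I_-$ and $q_1'<0$ on $I_+$. Define $J_\pm$ in the same way.

For nonreal $z$ let $u$ be the Weyl solution of $H_1u=zu$ on $I$, extended by zero. At $y^+$ we impose the Dirichlet condition if $y^+\in E_1$, and the condition of $H_1$ otherwise. Put $v=(\Gamma u)|_J$. By (4.2), only $I_\pm$ contribute to $v$ on $J_\pm$. By Lemma 4.3, the blocks of opposite orientation vanish. Therefore
$$v=\kappa\,u(\bullet-x+y)\ \text{ on }J_-,\qquad v=\kappa^+u(\bullet-x^++y^+)\ \text{ on }J_+, \tag{4.3}$$
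with $\kappa\neq0$. The second formula applies if $x^+\in E_2$, and is to be read as $v=0$ if $y^+\notin E_1$.

For $0<\eta'<\eta$ choose a smooth cut-off $\chi$ on $I$ that vanishes near the endpoints lying in $E_1$ and equals $1$ where $q_1\ge a+\eta'$. Then $\chi u\in\mathcal D(H_1)$, and both $(1-\chi)u$ and $(H_1-z)(\chi u)$ vanish on $\{q_1>a+\eta'\}$. So on $J\cap\{q_2>a+\eta'\}$ the function $v$ agrees with $\Gamma(\chi u)\in\mathcal D(H_2)$ and solves $H_2v=zv$.

Let $\eta'\to0$. Together with (4.3), this shows that $v$ is the Weyl solution on $J$ and that the two Weyl functions agree. Hence $|I|=|J|$, and $V_2(\bullet+x-y)=V_1$ on $I$.

If $x^+\in E_2$, then $v$ cannot vanish on $J_+$. So $y^+\in E_1$, and $x^+,y^+$ are linked. If $y^+\in E_1$, the same argument for $\Gamma^*$, which has the same linked pairs, gives $x^+\in E_2$.

*Step 3: conclusion.* Iterate Step 2 to the right and to the left. The level sets have no accumulation point in $E_i$, so the intervals exhaust $E_1$ and $E_2$. After a translation we therefore have $E_1=E_2$ and $V_1=V_2$. Now $\psi_1$ and $\psi_2$ solve the same equation, so $\psi_2/\psi_1=c_1+c_2\int\psi_1^{-2}$. Positivity forces $c_2=0$, and normalization gives $\psi_1=\psi_2$. Undoing the changes of variable yields $g$.

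The converse is clear. Equal invariant laws force $g$ to be the identity. □

We turn to the upper bound, and work with real Hilbert spaces from now on.

**4.4 Definition.** *For $p>2$ and $K\ge1$, let $\mathcal C(p,K)$ be the class of stationary Markov chains on $(0,1)$ with uniform marginal law and transition density $\langle\xi(y),\xi(y')\rangle$, where $\xi:(0,1)\to\ell^2$ is locally absolutely continuous and*
$$\int_0^1\Big(\|\xi(y)\|^p+y^2(1-y)^2\|\xi'(y)\|^2\Big)dy\le K.$$

Formula (2.2) holds for these chains. The vector $\bar\xi=\int\xi$ satisfies $\langle\xi(y),\bar\xi\rangle=1=\|\bar\xi\|$, so $\|\xi\|\ge1$. We introduce the coordinate
$$t(y)=\int_0^y\|\xi\|^2,\qquad\tau:=t(1)\in[1,K],$$
and regard $e=\xi/\|\xi\|$ as a function of $t$. The unitary map $f\mapsto f/\|\xi\|$ onto $L^2(0,\tau)$ transforms $U$ and the constant $1$ into
$$Uf(t)=\int_t^\tau\langle e(t),e(t')\rangle f(t')\,dt',\qquad\rho(t)=\langle e(t),\bar\xi\rangle\in(0,1].$$

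By Hölder's inequality, $t(y)\in[\eta,\tau-\eta]$ implies $y\wedge(1-y)\ge(\eta/K)^{p/(p-2)}$. Also $\|e'\|^2dt\le\|\xi'\|^2dy$. For $0<\eta<\frac12$ we thus obtain
$$\Lambda(\eta):=\int_\eta^{\tau-\eta}\|e'\|^2dt\lesssim\eta^{-\beta},\qquad\beta:=\frac{2p}{p-2}. \tag{4.4}$$

**4.5 Lemma.** *There is a contraction semigroup $(T_r)_{r\ge0}$ on $L^2(0,\tau)$ with the following properties.*

*(a) $T_r$ maps $L^2(0,t)$ into $L^2(0,t-r)$, which is $\{0\}$ for $r\ge t$. Moreover $\int_0^Kr^jT_r\,dr=j!\,U^{j+1}$ for $j\ge0$.*

*(b) If $f\in L^2(0,\tau-\eta)$, then $\|\mathbf 1_{(r+\eta,\tau)}f\|\le e^{r\Lambda(\eta)}\|T_rf\|$.*

*(c) Uniformly in $a$, the functions $h=\rho\mathbf 1_{(a,\tau)}$ satisfy $\|T_r^*h-h\|\lesssim r^\alpha$, where $\alpha=1/(2\beta+2)$.*

*Proof.* If $Uf=0$, then $F(t)=\int_t^\tau ef$ satisfies $(\|F\|^2)'=-2f\,Uf=0$, and hence $f=0$. Since $U+U^*\ge0$, the kernels of $U$ and $U^*$ agree, so $U$ has dense range. By the Lumer–Phillips theorem, $-U^{-1}$ generates a contraction semigroup $(T_r)$, and
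$$\int_0^\infty e^{-zr}T_r\,dr=U(1+zU)^{-1},\qquad z>0. \tag{4.5}$$

Let $I=(\eta,\tau-\eta)$, and let $U_I$ and $T^I_r$ be the compressions to $L^2(I)$. For $g\in L^2(I)$ put
$$F(t)=\int_t^{\tau-\eta}eg,\qquad h=U_Ig=\langle e,F\rangle,\qquad G=F-he.$$
Using $G\perp e$ and $e'\perp e$, we find
$$g=-h'+\langle e',G\rangle,\qquad G'=e'\langle e,G\rangle-e\langle e',G\rangle-he',\qquad G(\tau-\eta)=0.$$
The homogeneous part of the equation for $G$ is skew-symmetric, so its propagator is orthogonal. Variation of constants gives $g=-h'+Bh$, where $B$ has a kernel satisfying
$$|B(t,t')|\le\|e'(t)\|\,\|e'(t')\|\,\mathbf 1_{t'>t}.$$
In particular $\|B\|\le\Lambda(\eta)$.

The derivative $\partial$, with zero boundary value at $\tau-\eta$, generates the left shifts $\Sigma_rf=f(\bullet+r)$ on $L^2(I)$. We have shown $(B-\partial)U_I=1$. By triangularity and the Neumann series, the compression of (4.5) is $U_I(1+zU_I)^{-1}$, which equals $(z-\partial+B)^{-1}$ for large $z$. Hence $T_r^I=e^{r(\partial-B)}$ and
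$$T_r^I=\Sigma_r-\int_0^r\Sigma_{r-r'}BT^I_{r'}\,dr'. \tag{4.6}$$

(a) Iterate (4.6). Since $B$ does not move the right end of a support to the right, $T_r^I$ maps $L^2(\eta,t)$ into $L^2(\eta,t-r)$. Let $\eta\to0$. In particular $T_r=0$ for $r\ge\tau$, and expanding (4.5) in $z$ gives the moments.

(b) Assume $r+\eta<\tau-\eta$, since otherwise there is nothing to prove. For $r'\le r$ and $t\in(r+\eta,\tau-\eta)$ put $v_{r'}(t)=(T_{r'}f)(t-r')$. By (a), $\mathbf 1_IT_{r'}f=T^I_{r'}\mathbf 1_If$, and this function vanishes beyond $\tau-\eta-r'$. So (4.6) becomes the linear differential equation
$$\frac d{dr'}v_{r'}=-B_{r'}v_{r'}\quad\text{in }L^2(r+\eta,\tau-\eta),$$
where $B_{r'}$ has kernel $B(t-r',t'-r')$ and norm at most $\Lambda(\eta)$. Gronwall's lemma gives $\|v_0\|\le e^{r\Lambda(\eta)}\|v_r\|$.

(c) Put $h_I=h\mathbf 1_I$. Then $\|h-h_I\|^2\le2\eta$ and $\|h_I\|,\|h_I\|_\infty\le1$. The total variation of $h_I$ is at most $2+\sqrt{K\Lambda(\eta)}$. Contractivity and (4.6) give
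$$\|T_r^*h_I-h_I\|^2\le2\langle h_I-T_rh_I,h_I\rangle\le2r\big(2+\sqrt{K\Lambda(\eta)}+\Lambda(\eta)\big)\lesssim r\eta^{-\beta}.$$
For small $r$ choose $\eta=r^{1/(\beta+1)}$. For other $r$ the claim is trivial. □

The next result is the core of the upper bound.

**4.6 Proposition.** *There is $\gamma_0>0$, depending only on $p$, with the following property. If two chains in $\mathcal C(p,K)$ satisfy $D(Q_1,Q_2)\le\delta\le\frac12$, then their transition operators on $L^2(0,1)$ satisfy*
$$\|P_1-P_2\|\lesssim(\log\delta^{-1})^{-\gamma_0}.$$

*Proof.* For a formal polynomial $F=\sum c_wU_w$ put $|F|=\sum4^{|w|}|c_w|$. This norm is submultiplicative. If $F_i$ denotes the value of $F$ for chain $i$, then (2.2) gives
$$|\langle F_1\rho_1,\rho_1\rangle-\langle F_2\rho_2,\rho_2\rangle|\le|F|\,\delta. \tag{4.7}$$

Let $\eta$ be small, $n=\lceil\eta^{-\beta-3}\rceil$ and $\theta=\exp(-n\eta^2/(10K^2))$. For each $a\in[0,K]$ we construct one polynomial $F^a$, selfadjoint for both chains, such that
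$$|F^a|\le e^{Cn^6\log n},\qquad\|F^a_i\rho_i-\rho_i\mathbf 1_{(0,a)}\|\lesssim\eta^{\alpha/2},\quad i=1,2. \tag{4.8}$$
For $a\le2\eta$ take $F^a=0$. Now let $a>2\eta$. We omit the index $i$ in statements valid for both chains.

*Step 1: an averaged transport.* Put $k=\lfloor na/K\rfloor\ge n\eta/K$. Let $\pi$ be the probability density on $[0,K]$ proportional to $r^k(K-r)^{n-k}$. It is the density of the $(k+1)$-th smallest of $n+1$ independent uniform variables on $[0,K]$. Hence $\pi\le(n+1)/K$, and by Hoeffding's inequality its mass outside $[a-\eta,a+\eta]$ is at most $\theta^2$. By Lemma 4.5(a),
$$A:=\int_0^K\pi(r)T_r\,dr=U^k\int_0^K\pi^{(k)}(r)T_r\,dr$$
is the same polynomial in $U$ for both chains, and $|A|\le n^{Cn}$.

Markov's inequality for polynomials gives $\|\pi^{(k)}\|_\infty\le(2n^2/K)^k\|\pi\|_\infty$. The Hilbert–Schmidt norm of $U$ is at most $K$, so its singular values satisfy $s_j(U)\le Kj^{-1/2}$. With $j=36n^4$ and $s_{kj}(U^k)\le s_j(U)^k$ we obtain
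$$s_{kj}(A)\le(n+1)3^{-k}\le\theta.$$

*Step 2: an approximate projection.* Let $\zeta_1,\dots,\zeta_m$ list the singular values of $A_1$ and $A_2$ that exceed $\theta$. By Step 1, $m\le72n^5$. Define
$$F=F^a:=\prod_{l=1}^m\big(1-\zeta_l^{-2}A^*A\big).$$
The bound on $|F|$ in (4.8) follows. Checking on the spectrum of $A^*A$, we find for both chains
$$0\le F\le1,\qquad\|AF\|\le\theta,\qquad1-F\le m\theta^{-2}A^*A.$$

Split $\rho=h_-+h_+$ with $h_-=\rho\mathbf 1_{(0,a-\eta)}$. Since $T_rh_-=0$ for $r\ge a-\eta$, we have $\|Ah_-\|\le\theta^2$. Therefore
$$\|h_--Fh_-\|^2\le\langle(1-F)h_-,h_-\rangle\le m\theta^2.$$

Next put $f=Fh_+$ and
$$\tilde f=\int_{|r-a|\le\eta}\pi(r)\,T_{r-a+2\eta}f\,dr.$$
Then $\tilde f\in L^2(0,\tau-\eta)$ and $\|T_{a-2\eta}\tilde f\|\le\|Af\|+\theta^2\le2\theta$. Lemma 4.5(b) gives $|\langle\tilde f,h_+\rangle|\le2\theta e^{K\Lambda(\eta)}$. Lemma 4.5(c) gives $|\langle f-\tilde f,h_+\rangle|\lesssim\eta^\alpha+\theta^2$. Consequently
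$$\|Fh_+\|^2\le\langle f,h_+\rangle\lesssim\eta^\alpha+\theta e^{K\Lambda(\eta)}.$$
Since $\theta\le\exp(-c\eta^{-\beta-1})$, the bound (4.4) makes all terms containing $\theta$ negligible. Finally $\|h_--\rho\mathbf 1_{(0,a)}\|^2\le\eta$, which proves (4.8).

*Step 3: the copulas.* Let $C_i$ be the joint distribution function of two consecutive states of chain $i$. Let $y_i(a)$ be the inverse of $t_i$, with $y_i(a)=1$ for $a\ge\tau_i$. Apply (4.7) to $F^{a'}(U+U^*)F^a$. By (4.8),
$$\big|C_1(y_1(a),y_1(a'))-C_2(y_2(a),y_2(a'))\big|\lesssim\eta^{\alpha/2}+e^{n^7}\delta,\qquad a,a'\in[0,K].$$
Taking $a'=K$ gives the same bound for $|y_1(a)-y_2(a)|$. Copulas are 1-Lipschitz in each variable, so the bound also holds for $\epsilon:=\|C_1-C_2\|_\infty$. The choice $\eta=c(\log\delta^{-1})^{-1/(7\beta+21)}$ bounds $\epsilon$ by a negative power of $\log\delta^{-1}$.

*Step 4: the operators.* Let $\Pi$ be the projection onto step functions on $l$ equal cells of $(0,1)$. Apply Poincaré's inequality on the cells at distance at least $l^{-1/2}$ from $\{0,1\}$, and Hölder's inequality on the others. This gives
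$$\|P_i-\Pi P_i\Pi\|^2\lesssim\|\xi_i-\Pi\xi_i\|_{L^2}^2\lesssim l^{-1}+l^{-(p-2)/(2p)}.$$
In the normalized step basis, the entries of $\Pi(P_1-P_2)\Pi$ are at most $4l\epsilon$ in modulus. Its norm is thus at most $4l^2\epsilon$. If $\epsilon>0$, take $l=\lceil\epsilon^{-1/4}\rceil$; if $\epsilon=0$, there is nothing to prove. □

We now return to the class $\Theta$. As in (Reiß 2004), hypercontractivity controls the eigenfunctions, and the first eigenfunction leads to the volatility.

**4.7 Proposition.** *Put $p=1+\exp(\underline\sigma^2\Delta/4)$. There is a constant $K$ such that the chain $(M(X_{n\Delta}))_n$ belongs to $\mathcal C(p,K)$ for every $\sigma\in\Theta$. Moreover, for $\sigma,\tilde\sigma\in\Theta$ with transition operators $P,\tilde P$,*
$$\|\sigma-\tilde\sigma\|_{L^2(\mu)}\lesssim\|P-\tilde P\|^{1/8}.$$

*Proof.* Compare the Dirichlet form $\int\frac12\sigma^2(f')^2\mu$ with that of the Ornstein–Uhlenbeck process. By the min-max principle, $-L$ has discrete spectrum with $\underline\sigma^2j/2\le\lambda_j\le\overline\sigma^2j/2$, $j\ge0$. Let $u_j$ be orthonormal eigenfunctions.

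The Gaussian logarithmic Sobolev inequality and the theorem of (Gross 1975) show that $e^{tL}$ is a contraction from $L^2(\mu)$ to $L^{1+\exp(\underline\sigma^2t)}(\mu)$. Hence $\|u_j\|_{L^p(\mu)}\le e^{\lambda_j\Delta/4}$. Put $\xi(M(x))=(e^{-\lambda_j\Delta/2}u_j(x))_{j\ge0}$. Using $\mu\gtrsim M(1-M)$, we get
$$\Big(\int_0^1\|\xi\|^p\Big)^{2/p}\le\sum_je^{-\lambda_j\Delta/2}\lesssim1,\qquad\int_0^1y^2(1-y)^2\|\xi'\|^2\lesssim\sum_j\lambda_je^{-\lambda_j\Delta}\lesssim1.$$
This proves the first claim.

For the second claim we may assume that $\epsilon=\|P-\tilde P\|$ is small. Let $u=u_1$, chosen increasing (Hansen, Scheinkman, and Touzi 1998). Let $v$ be the projection of $u$ onto the spectral subspace of $\tilde P$ for values within $\sqrt\epsilon$ of $e^{-\lambda_1\Delta}$. Then
$$\|u-v\|_\mu\le\sqrt\epsilon,\qquad\|\tilde Lv+\lambda_1v\|_\mu\lesssim\sqrt\epsilon.$$
Hence $\|\tilde Lv-Lu\|_\mu\lesssim\sqrt\epsilon$. Integrating from $-\infty$ gives $\|\tilde Sv'-Su'\|_\infty\lesssim\sqrt\epsilon$.

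The function $g=\sigma^2/\tilde\sigma^2-1$ is bounded in $C^1$ and satisfies $gu'=(v-u)'+O(\sqrt\epsilon/\mu)$. Multiply by $g\mu^2$ and integrate by parts. Since $|(g\mu^2)'|\lesssim\mu$, we obtain
$$\int g^2u'\mu^2\lesssim\sqrt\epsilon.$$

Now $Su'=\lambda_1\Psi(M)$ with $\Psi(y)=\int_y^1u\circ M^{-1}$. The function $\Psi$ is concave, vanishes at $0$ and $1$, and has maximum $\frac12\|u\|_{L^1(\mu)}$. This maximum is bounded below, because $\|u\|_\mu=1$ and $\|u\|_{L^p(\mu)}\lesssim1$. Thus $u'\mu\gtrsim M(1-M)$. Splitting the line according to whether $M(1-M)\ge\epsilon^{1/4}$ gives $\int g^2\mu\lesssim\epsilon^{1/4}$. □

For the lower bound we first show that the sign sequence forgets its past. The use of two conditionally independent copies comes from the theory of filter stability (Kleptsyna and Veretennikov 2008).

**4.8 Lemma.** *For $\sigma\in\Theta$, $m\in3\mathbb N$ and $n\ge m$,*
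$$\mathbb E\big|\mathbb P(\varepsilon_{n+1}=+\mid\varepsilon_1,\dots,\varepsilon_n)-\mathbb P(\varepsilon_{n+1}=+\mid\varepsilon_{n-m+1},\dots,\varepsilon_n)\big|\lesssim e^{-cm}.$$

*Proof.* Write $Z_j=X_{j\Delta}$, $\varepsilon=(\varepsilon_1,\dots,\varepsilon_m)$ and $g=U1$, so that $0\le g\le1$. By the Markov property, Jensen's inequality and stationarity, the left side is at most
$$\mathbb E\big|\mathbb E[g(Z_m)\mid Z_0,\varepsilon]-\mathbb E[g(Z_m)\mid\varepsilon]\big|=\mathbb E\operatorname{Cov}\big(f_\varepsilon(Z_0),g(Z_m)\mid\varepsilon\big),$$
where $f_\varepsilon(Z_0)$ is the sign of the difference.

*Kernel bounds.* For each fixed $t>0$, the parabolic Harnack inequality (Aronson and Serrin 1967) gives
$$\sup_{[-4,4]}p_t(\bullet,y)\lesssim\inf_{[-4,4]}p_{2t}(\bullet,y),$$
uniformly in $y$ and $\sigma\in\Theta$. We have $\int p_t(\bullet,y)\mu=1$ and $p_t(y,y)\ge1$. Hence $p_\Delta\gtrsim1$ and $p_{2\Delta}\lesssim1$ on $[-4,4]^2$. The kernel of $UU^*$ is
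$$a(x,y)=\int_{z>x\vee y}p_\Delta(x,z)p_\Delta(z,y)\mu(z)\,dz.$$
It therefore satisfies $\delta\le a\le\delta^{-1}$ on $I^2$, where $I=[-3,3]$ and $\delta\in(0,1)$ does not depend on $\sigma$.

*Two copies.* Let $Z'$ be a conditionally independent copy of $(Z_0,\dots,Z_m)$ given $\varepsilon$. Call $j\in\{0,\dots,m/3-1\}$ a *peak* if $(\varepsilon_{3j+1},\varepsilon_{3j+2})=(+,-)$. For a function $f$ put $\bar f(x,x')=f(x)-f(x')$. On $\{\varepsilon=w\}$ the conditional covariance equals
$$\frac{\langle\bar f_w,(U_w\otimes U_w)\bar g\rangle_{\mu\otimes\mu}}{2Q(w)^2}.$$
Each peak contributes a factor with kernel $a\otimes a$. All factors preserve antisymmetric functions, and the kernel $\mathbf 1_{I^4}$ annihilates them. We may thus replace each $a\otimes a$ by $a\otimes a-\delta^2\mathbf 1_{I^4}$, which lies between $0$ and $(1-\delta^4\mathbf 1_{I^4})\,a\otimes a$.

Taking absolute values bounds the expected covariance by $\mathbb E(1-\delta^4)^\nu$. Here $\nu$ counts the peaks $j$ for which $Z_{3j},Z_{3j+2},Z'_{3j},Z'_{3j+2}$ all lie in $I$.

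*Counting peaks.* Put
$$h_j=\mathbf 1\{j\text{ is a peak}\}\big(\mathbf 1_I(Z_{3j})\mathbf 1_I(Z_{3j+2})-\tfrac12\big),$$
and define $h_j'$ from $Z'$ in the same way. Then $\nu\ge\sum h_j+\sum h_j'$. A peak has probability $\|U^*1\|_\mu^2\ge\frac14$, so $\mathbb Eh_j\ge\frac18-2\int_{I^c}\mu>\frac1{10}$.

The triples $(Z_{3j},Z_{3j+1},Z_{3j+2})$ form a stationary Markov chain. Its transition operator has norm at most $\lambda=e^{-\underline\sigma^2\Delta/2}$ on centred square integrable functions. For such a chain, an average of $k$ values of a function with range of length one falls more than $x$ below its mean with probability at most $\exp(-2\frac{1-\lambda}{1+\lambda}kx^2)$ (Fan, Jiang, and Sun 2021). Applying this to both copies gives $\mathbb P(\nu<m/30)\le2e^{-cm}$, and the lemma follows. □

Let $Q^N$ denote the law of the first $N$ signs. The last proposition shows that the phase of an oscillation cannot be detected if its wavelength is a small multiple of $1/\log N$.

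**4.9 Proposition.** *If $\sigma\in\Theta$ has period $\ell\le1$, then for all $\vartheta\in\mathbb R$*
$$\|Q^N_{\sigma(\bullet+\vartheta)}-Q^N_\sigma\|_{TV}\lesssim Ne^{-c/\ell}.$$

*Proof.* Let $X^\vartheta$ be the stationary diffusion with volatility $\sigma$ and invariant law $\mathcal N(\vartheta,1)$. Its drift is $b+\vartheta\sigma^2/2$. The process $X^\vartheta-\vartheta$ has the same signs, a standard normal invariant law and volatility $\sigma(\bullet+\vartheta)$. So the sign law of $X^\vartheta$ is $Q_{\sigma(\bullet+\vartheta)}$, which is $\ell$-periodic in $\vartheta$.

By Girsanov's theorem, the density of $X^\vartheta$ with respect to $X^0$ on $[0,m\Delta]$ is $\exp(\vartheta Z-\vartheta^2J/2)$, where
$$Z=X_0+\frac12\int_0^{m\Delta}\sigma(X_t)\,dW_t,\qquad J=1+\frac14\int_0^{m\Delta}\sigma^2(X_t)\,dt\le J_m:=1+\frac{\overline\sigma^2m\Delta}4.$$
The probability $g(\vartheta)$ of any event determined by the first $m$ signs therefore extends to an entire $\ell$-periodic function. It satisfies $|g(\vartheta+iy)|\le e^{y^2J_m/2}$.

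Shifting the contour and optimizing over $y$ bounds the $k$-th Fourier coefficient of $g$ by $\exp(-2\pi^2k^2/(\ell^2J_m))$. Write $Q=Q_\sigma$ and $\tilde Q=Q_{\sigma(\bullet+\vartheta)}$. Summing over $k\ne0$, and using that total variation is at most one, we get
$$\|Q^m-\tilde Q^m\|_{TV}\lesssim\exp\big(-c/(m\ell^2)\big). \tag{4.9}$$

For $N>m$, couple the first $m$ signs maximally and the later ones step by step. This gives
$$\|Q^N-\tilde Q^N\|_{TV}\le\|Q^m-\tilde Q^m\|_{TV}+\sum_{n=m}^{N-1}\sum_{|w|=n}\big(Q(w)\wedge\tilde Q(w)\big)\,\big|Q(+|w)-\tilde Q(+|w)\big|.$$
In both conditional probabilities replace $w$ by its last $m$ letters. For $m\in3\mathbb N$, Lemma 4.8 shows that this costs $O(e^{-cm})$ for each $n$. The remaining inner sum is at most
$$\sum_{|v|=m}Q(v)\,|Q(+|v)-\tilde Q(+|v)|\le4\|Q^{m+1}-\tilde Q^{m+1}\|_{TV}.$$
Take $m=3\lceil1/\ell\rceil$ and apply (4.9). For $N\le m$, the bound (4.9) suffices by itself. □

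*Proof of Theorem 3.2.* The uniform spectral gap $\lambda_1\ge\underline\sigma^2/2$ gives $\operatorname{Var}\hat Q(w)\lesssim|w|/N$ for $|w|\le N/2$, and these frequencies are unbiased. Therefore
$$\mathbb E_\sigma D(\hat Q,Q_\sigma)\lesssim\sum_{m\ge1}2^{-m}\sqrt{m/N}+\sum_{m>N/2}4^{-m}\lesssim N^{-1/2}.$$
By construction, $D(Q_{\hat\sigma},Q_\sigma)\le2D(\hat Q,Q_\sigma)+1/N$. So $D(Q_{\hat\sigma},Q_\sigma)\le N^{-1/4}$ outside an event of probability $O(N^{-1/4})$. The loss is bounded, and Propositions 4.6 and 4.7 give the upper bound with $\gamma=\gamma_0/8$.

For the lower bound take
$$\sigma_\pm(x)=\tfrac12(\underline\sigma+\overline\sigma)\pm c_1\ell^s\cos(2\pi x/\ell),\qquad\ell=c_2/\log N.$$
For small $c_1$ both functions belong to $\Theta$, and for large $N$ we have $\|\sigma_+-\sigma_-\|_{L^2(\mu)}\gtrsim\ell^s$. Since $\sigma_-=\sigma_+(\bullet+\ell/2)$, Proposition 4.9 gives $\|Q^N_{\sigma_+}-Q^N_{\sigma_-}\|_{TV}\to0$ if $c_2$ is small. Every estimator thus satisfies
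$$\max_\pm\mathbb E_{\sigma_\pm}\|\tilde\sigma-\sigma_\pm\|_{L^2(\mu)}\ge\tfrac12\|\sigma_+-\sigma_-\|_{L^2(\mu)}\big(1-\|Q^N_{\sigma_+}-Q^N_{\sigma_-}\|_{TV}\big)\gtrsim(\log N)^{-s}.\qquad\square$$
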